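\documentclass[aps,prl,reprint,nofootinbib]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\papertitle}{Nothing Left to Annihilate: A Short Proof of Gaussian Optimality for R\'enyi Entanglement}
\newcommand{\Tr}{\operatorname{Tr}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\id}{\mathbb I}
\newcommand{\dd}{\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{\papertitle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gao and Adesso recently showed that the R\'enyi entanglement of formation
of a Gaussian state of finitely many bosonic modes is attained by a
Gaussian decomposition at every order $1<\alpha\le\infty$, and that it is
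additive and strongly superadditive on such states. Their proof passes
through a limit of many qubits. We prove the whole theorem directly on the
oscillators. The first and second variations at a maximizer of one
variational problem force it to be the vacuum of a known set of modes. A
logarithmic barrier selects these modes, and a singular-value inequality
gives strong superadditivity. The argument uses only textbook tools. At the
same orders, it also recovers Gaussian optimality and additivity of the
minimum output R\'enyi entropy of finite-mode Gaussian channels.
\end{abstract}

\maketitle

A mixed state can be assembled from pure states in many ways, and its
\emph{entanglement of formation} records the cheapest one
\cite{Bennett}. A Gaussian state comes with a natural candidate, in which
one pure Gaussian state is displaced at random \cite{Wolf}. To show that
this candidate wins, one must exclude an infinite-dimensional family of
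non-Gaussian rivals. For the von Neumann entropy this was achieved for
symmetric two-mode states \cite{Giedke}, then for all two-mode states
\cite{Adesso}, and finally for any finite number of modes \cite{GA}.

The R\'enyi orders $\alpha>1$ control how well a state can be prepared
when entanglement is scarce. Gao and Adesso settled all of them in
Ref.~\cite{GAR}, and deduced the closest separable state to a Gaussian
state and the strong converse exponent of its dilution. Their proof, the
only one known to us, is long. Following Beigi and Mehrabi \cite{BM}, it
spreads the input over many sites and replaces random phases by qubits,
one site at a time. The errors are controlled by Hein\"avaara's embedding
theorem \cite{Heinavaara} and by moment estimates, and the oscillators are
recovered from collective spins. Geodesic convexity then provides a
supporting plane, which is turned into an unbounded Gaussian operator.

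In this Letter we prove the same theorem without these steps. We maximize
the expectation of a Gaussian state over a Schatten ball, where a
maximizer exists by compactness, and test the maximizer against its own
images under finitely many annihilation operators. One inequality between
real numbers shows that all these images vanish. The maximizer is
therefore a vacuum, and in particular Gaussian.

\emph{Gaussian preparations.}---Let $A$ and $B$ share $d<\infty$ modes, with
quadratures obeying $[R_k,R_l]=i\Omega_{kl}$. Local displacements remove
first moments, so a Gaussian state $\rho_V$ is fixed by its covariance
$V_{kl}=\Tr\rho_V\{R_k,R_l\}$, where $V+i\Omega\ge0$ \cite{Serafini}. A
covariance with $\Gamma\Omega\Gamma=\Omega$ is called pure and describes a
pure state $\psi_\Gamma$. If $\Gamma\le V$, then $\rho_V$ is the average of
the \emph{seed} $\psi_\Gamma$ over Gaussian shifts of covariance
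$(V-\Gamma)/2$ \cite{Wolf}. Shifts are local unitaries, so the best
preparation of this kind costs
\begin{equation}
 G_\alpha(V)=\min_{\Gamma\le V,\ \Gamma\ {\rm pure}}
 S_\alpha(\psi_{\Gamma,A}).
 \label{eq:G}
\end{equation}
Here $\psi_A=\Tr_B\psi$, and
$S_\alpha(\omega)=-t_\alpha^{-1}\log\|\omega\|_\alpha$ is the R\'enyi
entropy, written with the Schatten norm and $t_\alpha=1-1/\alpha$.

\emph{Gaussian optimality.}---Now let $\mu$ range over all probability
measures on pure states with average $\rho$. The averaged and conditional
R\'enyi entanglements of formation are
\begin{align}
 E^{\rm av}_{F,\alpha}(\rho)&=\inf_\mu\int S_\alpha(\psi_A)\,\dd\mu,\\
 E^{\rm c}_{F,\alpha}(\rho)&=-t_\alpha^{-1}\log\Upsilon_\alpha(\rho),
\end{align}
where $\Upsilon_\alpha(\rho)=\sup_\mu\int\|\psi_A\|_\alpha\,\dd\mu$.

\begin{theorem}[Gao and Adesso \cite{GAR}]\label{thm:main}
Let $\rho_V$ be a bipartite Gaussian state of finitely many modes, and let
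$1<\alpha\le\infty$. Then
\begin{equation}
 E^{\rm av}_{F,\alpha}(\rho_V)=E^{\rm c}_{F,\alpha}(\rho_V)=G_\alpha(V).
 \label{eq:main}
\end{equation}
If $A=A_1A_2$, $B=B_1B_2$, and $V_i$ is the covariance of $A_iB_i$, then
\begin{equation}
 G_\alpha(V)\ge G_\alpha(V_1)+G_\alpha(V_2),
 \label{eq:super}
\end{equation}
with equality when $V=V_1\oplus V_2$.
\end{theorem}

The Supplemental Material, which follows the references, contains the
complete proof. Its central proposition also gives the channel result of
Ref.~\cite{GAR} at these orders. The gauge-covariant case of that result
goes back to Ref.~\cite{GHG}.

\begin{corollary}[Gaussian channels \cite{GAR}]\label{cor:channels}
For $1<\alpha\le\infty$ and every finite-mode Gaussian channel
$\mathcal N$, the infimum of $S_\alpha[\mathcal N(\rho)]$ over all states
equals its infimum over pure Gaussian states. It is additive under tensor
products of such channels.
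\end{corollary}

\emph{Why the maximizer is a vacuum.}---Fix a finite order, put
$p=2\alpha$ and $p'=p/(p-1)$, and regard bipartite vectors as matrices.
Then $\|\psi_A\|_\alpha$ is the largest value of $|\ip X\psi|^2$ on the
ball $\|X\|_{p'}\le1$. For any faithful positive operator $\sigma$, the
Cauchy--Schwarz inequality gives
\begin{equation}
 \|\psi_A\|_\alpha\le\langle\psi|\sigma^{-1}|\psi\rangle
 \sup_{\|X\|_{p'}\le1}\ip X{\sigma X}.
 \label{eq:CS}
\end{equation}
The right side has the same average in every ensemble of $\rho_V$. It
remains to choose $\sigma$ and evaluate the supremum.

We take for $\sigma$ a Gaussian mixture of displaced copies of a suitably
stationary seed. Let $b_1,\dots,b_d$ be the annihilation operators of that
seed. An integration by parts gives
\begin{equation}
 \sigma c_k=\sum_lM_{kl}\,b_l\sigma,\qquad M>\id,
\end{equation}
where the $c_k$ annihilate the $(p-1)$th power of the seed's matrix. Scale
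the supremum to one, let $X$ attain it, and put $T=\sigma X$ and
$Y_k=\sum_l(M^{-1})_{kl}c_lX$, so that $\sigma Y_k=b_kT$. The first
variation gives $X=T|T|^{p-2}$. The second variation, combined with a
scalar inequality, gives
\begin{equation}
 \sum_{k,l}M_{kl}\ip{Y_k}{\sigma Y_l}\le\sum_k\ip{Y_k}{\sigma Y_k}.
\end{equation}
Since $M>\id$, every $b_kT$ vanishes, and $T$ is a multiple of the seed.

To find the seed we maximize
$\|\psi_{\Gamma,A}\|_\alpha\det(V+\epsilon\id-\Gamma)^{\epsilon/2}$ over
pure $\Gamma\le V+\epsilon\id$. The determinant keeps the maximum away
from the constraint, so ordinary differentiation applies. Averaging
Eq.~\eqref{eq:CS} then loses only a factor $(1-\epsilon)^{-d}$, which
disappears as $\epsilon\to0$.

\emph{Discussion.}---Several ingredients come from Ref.~\cite{GAR}: the
plan of averaging a weighted norm bound, the principle that a stationary
Gaussian is a global optimizer, the phase-averaged Hessian of the Schatten
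norm, and the scalar inequality~\eqref{s:scalar} with its Cauchy--Schwarz
proof. Everything we need from them is proved below. The main change is to
use this local information once, at an exact maximizer. This removes the
site replacement, the uniform remainder bound, the moment estimates, and
the spin limit. The barrier, a standard device of optimization \cite{BV},
replaces convexity of $G_\alpha$ and its subgradients. It also makes
$\sigma$ compact, so that Theorem~\ref{thm:main} needs no heat
regularization.

For Eq.~\eqref{eq:super} we keep the spectral formula and the product seed
of Refs.~\cite{GA,GAR}; a related symmetrization appears in
Ref.~\cite{MW}. One matrix similarity takes the place of the calculus of
geometric means.

Second variations at an optimizer were used for von Neumann entropies in
the proof of the entropy photon-number inequality \cite{EPnI} and in
Ref.~\cite{GA}. Both rely on an interpolation theorem for quadratic forms,
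which is not needed here. There is also a classical precedent. Beckner
reached a sharp Gaussian inequality through bits and a central limit
\cite{Beckner}, whereas Lieb argued with maximizers \cite{Lieb} and Janson
with a continuous flow \cite{Janson}, later identified as the limit of
Beckner's replacement scheme \cite{IV}. Our perturbation is modeled on an
infinitesimal step of that flow.

\clearpage
\onecolumngrid
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHequation}{S\arabic{equation}}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{S\arabic{theorem}}
\providecommand{\theHtheorem}{}
\renewcommand{\theHtheorem}{S\arabic{theorem}}
\setcounter{section}{0}
\setcounter{secnumdepth}{2}
\renewcommand{\thesection}{S\Roman{section}}

\begin{center}
{\large\bfseries Supplemental Material}\\[4pt]
{\large\papertitle}
\end{center}

Section~\ref{s:max} shows that the maximizer described in the Letter is a
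vacuum, and Sec.~\ref{s:roof} deduces Eq.~\eqref{eq:main}.
Section~\ref{s:super}, which is independent of both, proves the rest of
Theorem~\ref{thm:main}. Corollary~\ref{cor:channels} is derived in
Sec.~\ref{s:channels}. Besides the basic Gaussian formalism
\cite{Serafini}, we use the following standard facts. We write
$f[x,y]=(f(x)-f(y))/(x-y)$, with $f[x,x]=f'(x)$.

\begin{enumerate}
\item[(a)] \emph{Normal form} \cite{BR}. Across any bipartition, a pure
Gaussian state equals a product of two-mode squeezed vacua and vacua, up to
local Gaussian unitaries. Thus $\Gamma=Le^{\Theta}L^\top$, where $L$ is a
local symplectic matrix and $\Theta$ is real symmetric with zero diagonal
blocks. A pair with squeezing $r$ contributes the eigenvalues $\pm2r$ to
$\Theta$, each twice. The other eigenvalues are zero.

\item[(b)] \emph{Schatten norms} \cite{Simon}. For $1<p<\infty$,
$\|T\|_p=\max_{\|X\|_{p'}\le1}|\Tr X^\dagger T|$. If $\|T\|_p=1$, the only
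$X$ in this ball with $\Tr X^\dagger T=1$ is $T|T|^{p-2}$. Every orthogonal
projection $E$ obeys
$\|T\|_p^p\ge\|ETE\|_p^p+\|E^\perp TE^\perp\|_p^p$.

\item[(c)] \emph{Daleckii--Krein formula} \cite{Bhatia}. For finite
Hermitian matrices $D=\operatorname{diag}(y_u)$ and $Z$, and for
$f\in C^2(\mathbb R)$, the function $t\mapsto\Tr f(D+tZ)$ is $C^2$. Its
second derivative at zero is $\sum_{u,v}f'[y_u,y_v]|Z_{uv}|^2$.

\item[(d)] \emph{Weyl--Horn inequalities} \cite{Bhatia}. For square matrices
$N,N'$, the product of the $n$ largest eigenvalue moduli of $NN'$ is at
most $\prod_{k\le n}s_k(N)s_k(N')$, where $s_1\ge s_2\ge\cdots$ are singular
values. Also, if $x$ is majorized by $y$, then $\sum f(x_k)\le\sum f(y_k)$
for convex $f$.

\item[(e)] \emph{Bargmann's bound} \cite{Bargmann}. An entire function $F$
on $\mathbb C^d$ obeys
$|F(z)|^2e^{-|z|^2}\le\pi^{-d}\int|F(\beta)|^2e^{-|\beta|^2}\dd^{2d}\beta$
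for every $z$.
\end{enumerate}

\section{A stationary seed gives the only maximizer}
\label{s:max}

\subsection{The seed and its dual}

Fix $1<\alpha<\infty$ and $p=2\alpha>2$, and let each party hold $m$
modes, so that $d=2m$. We identify a bipartite vector with its matrix of
coefficients in the number bases. Then $\ip XT=\Tr X^\dagger T$, and the
pure state $\psi$ with vector $T$ has $\|\psi_A\|_\alpha=\|T\|_p^2$. The
operators $a_{A_j},a_{A_j}^\dagger,a_{B_j},a_{B_j}^\dagger$ send $T$ to
$a_jT,\ a_j^\dagger T,\ Ta_j^\dagger,\ Ta_j$, respectively. They are
defined on all vectors of finite energy, that is, of finite mean photon
number.

Let $\Gamma$ be pure. In the local coordinates of (a), its vector is the
diagonal matrix $\Psi=\prod_j(1-\lambda_j^2)^{1/2}\lambda_j^{\hat n_j}$,
with $\lambda_j=\tanh r_j\in[0,1)$. Its multiples are the only vectors
annihilated by all the canonical annihilation operators
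\begin{equation}
 b_j=\frac{a_{A_j}-\lambda_ja_{B_j}^\dagger}{\sqrt{1-\lambda_j^2}},\qquad
 b_{j+m}=\frac{a_{B_j}-\lambda_ja_{A_j}^\dagger}{\sqrt{1-\lambda_j^2}},
 \qquad j=1,\dots,m.
\end{equation}
Put $g=\|\Psi\|_p$. The dual seed $X_*=(\Psi/g)^{p-1}$ is a Gaussian vector
with $\|X_*\|_{p'}=1$ and $\ip{X_*}\Psi=g$. Let $\Xi$ be the real symmetric
$d\times d$ matrix with
$\Xi_{j,j+m}=\Xi_{j+m,j}=(\lambda_j-\lambda_j^{p-1})/(1-\lambda_j^p)$ and
all other entries zero. Define $c_k=b_k+\sum_l\Xi_{kl}b_l^\dagger$.
Substitution gives
\begin{equation}
 c_j=\frac{\sqrt{1-\lambda_j^2}}{1-\lambda_j^p}
      \bigl(a_{A_j}-\lambda_j^{p-1}a_{B_j}^\dagger\bigr),\qquad
 c_{j+m}=\frac{\sqrt{1-\lambda_j^2}}{1-\lambda_j^p}
      \bigl(a_{B_j}-\lambda_j^{p-1}a_{A_j}^\dagger\bigr),
 \label{s:c}
\end{equation}
so $c_kX_*=0$ for every $k$.

For $\beta\in\mathbb C^d$ let $e(\beta)=\exp(\sum_k\beta_kb_k^\dagger)\Psi$.
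On these vectors $b_k$ acts as $\beta_k$ and $b_k^\dagger$ as
$\partial/\partial\beta_k$. The unit vectors
$\Psi_\beta=e^{-|\beta|^2/2}e(\beta)$ are the displaced seeds, and $\beta$
is an invertible real-linear function of the quadrature shift
$\xi\in\mathbb R^{2d}$. The equations $\ip{X_*}{c_k^\dagger e(\beta)}=0$
integrate to
\begin{equation}
 \ip{X_*}{e(\beta)}=g\,e^{-\beta^\top\Xi\beta/2}.
 \label{s:dual}
\end{equation}

\subsection{Two estimates}

Let $\varphi(x)=x|x|^{p-2}$ on $\mathbb R$, and define the continuous
nonnegative function
\[
 h(x,y)=\tfrac12\bigl(\varphi[x,y]+\varphi[-x,y]\bigr)
       =\frac{|x|^p-|y|^p}{x^2-y^2}.
\]
For real $x,y$ and $0\le\lambda<1$,
\begin{equation}
 \varphi[\lambda x,y]\le h(\lambda,1)\,h(x,y).
 \label{s:scalar}
\end{equation}
This is the scalar inequality of Ref.~\cite{GAR}, with signs allowed, and
the argument given there applies. We have
$\varphi[x,y]=(p-1)\int_0^1|sx+(1-s)y|^{p-2}\dd s$ and
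$|s\lambda x+(1-s)y|^2\le(s\lambda^2+1-s)(sx^2+(1-s)y^2)$. Cauchy--Schwarz
in $s$ therefore gives
$\varphi[\lambda x,y]^2\le\varphi[\lambda^2,1]\,\varphi[x^2,y^2]$. Both
factors are bounded by the identity
$h(x,y)^2-\varphi[x^2,y^2]=[x\varphi(y)-y\varphi(x)]^2/(x^2-y^2)^2\ge0$,
which proves Eq.~\eqref{s:scalar}.

For a Hilbert--Schmidt operator $T$, choose an orthonormal eigenbasis
$\{|u\rangle\}$, with eigenvalues $y_u$, of the compact Hermitian operator
$\hat T=\left(\begin{smallmatrix}0&T\\T^\dagger&0\end{smallmatrix}\right)$.
Subscripts $u,v$ denote matrix elements in this basis. For
Hilbert--Schmidt $Z$ put
$Z^0=\left(\begin{smallmatrix}0&Z\\0&0\end{smallmatrix}\right)$ and
\[
 \|Z\|_T^2=\sum_{u,v}h(y_u,y_v)\,|Z^0_{uv}|^2<\infty.
\]
The weight $h$ is symmetric and depends only on $|y_u|$ and $|y_v|$, and
the spectral projections of $|\hat T|=|T^\dagger|\oplus|T|$ are block
diagonal. The two off-diagonal blocks thus contribute separately:
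\begin{equation}
 \sum_{u,v}h(y_u,y_v)|\mathsf B_{uv}|^2=\|Z_1\|_T^2+\|Z_2\|_T^2
 \qquad\text{for }\ \mathsf B=\begin{pmatrix}0&Z_1\\Z_2^\dagger&0\end{pmatrix}.
 \label{s:blocks}
\end{equation}

\begin{lemma}[Second variation]\label{lem:hessian}
Let $T,Z$ be Hilbert--Schmidt and let $\zeta$ be uniform on
$\{\pm1,\pm i\}$. Then
\[
 \liminf_{t\to0}\,t^{-2}\bigl(\mathbb E\|T+t\zeta Z\|_p^p-\|T\|_p^p\bigr)
 \ge\tfrac p2\|Z\|_T^2 .
\]
\end{lemma}

\begin{proof}
With $\hat Z_\zeta=\zeta Z^0+\bar\zeta Z^{0\dagger}$ we have
$2\|T+t\zeta Z\|_p^p=\|\hat T+t\hat Z_\zeta\|_p^p$. Apply the last
inequality of (b), with $E$ projecting onto the first $n$ eigenvectors. It
is an equality at $t=0$. By convexity and $\mathbb E\zeta=0$, the mean of
the $E^\perp$ term is at least its value at $t=0$. Expand the finite $E$
term by (c), with $f=|x|^p$ and $f'=p\varphi$. The linear term has mean
zero, and $\mathbb E|(\hat Z_\zeta)_{uv}|^2=|Z^0_{uv}|^2+|Z^0_{vu}|^2$.
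Letting $t\to0$ and then $n\to\infty$ bounds the lower limit from below by
$\frac p2\sum_{u,v}\varphi[y_u,y_v]|Z^0_{uv}|^2$.

The unitary $\id\oplus(-\id)$ exchanges the eigenspaces of $\hat T$ for
$y$ and $-y$, and multiplying $Z^0$ by it on the left has no effect. The
sum is therefore unchanged when $y_u$ is replaced by $-y_u$. The mean of
its two forms is $\|Z\|_T^2$.
\end{proof}

\begin{lemma}[Comparison]\label{lem:compare}
If $T$ has finite energy, then so does $X=T|T|^{p-2}$, and
\[
 \Re\sum_{k=1}^d\ip{c_kX}{b_kT}\le\sum_{k=1}^d\|b_kT\|_T^2 .
\]
\end{lemma}

\begin{proof}
The vector $X$ has the Schmidt vectors of $T$, with each Schmidt
coefficient raised to the power $p-1>1$. Its marginals are bounded by
multiples of those of $T$, so its energy is finite. Fix a pair $j$, and
write $\lambda=\lambda_j$ and $\hat a=a_j\oplus a_j$. Since
$\hat X=\varphi(\hat T)$, Eq.~\eqref{s:c} and the definition of $b_k$ give
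\begin{align*}
 \mathsf B&:=\hat a\hat T-\lambda\hat T\hat a
 =\sqrt{1-\lambda^2}
  \begin{pmatrix}0&b_jT\\(b_{j+m}T)^\dagger&0\end{pmatrix},\\
 \mathsf C&:=\hat a\varphi(\hat T)-\varphi(\lambda\hat T)\hat a
 =\frac{1-\lambda^p}{\sqrt{1-\lambda^2}}
  \begin{pmatrix}0&c_jX\\(c_{j+m}X)^\dagger&0\end{pmatrix}.
\end{align*}
Eigenvectors with $y_u\ne0$ have finite energy, so $\hat a_{uv}$ is defined
unless $y_u=y_v=0$. In that case $\mathsf B_{uv}=\mathsf C_{uv}=0$.
Otherwise $\mathsf B_{uv}=(y_v-\lambda y_u)\hat a_{uv}$ and
$\mathsf C_{uv}=(\varphi(y_v)-\varphi(\lambda y_u))\hat a_{uv}$. Hence
$\mathsf C_{uv}=\varphi[\lambda y_u,y_v]\mathsf B_{uv}$ in all cases, and
Eqs.~\eqref{s:scalar} and~\eqref{s:blocks} yield
\[
 (1-\lambda^p)\,\Re\!\!\sum_{k=j,\,j+m}\!\!\ip{c_kX}{b_kT}
 =\sum_{u,v}\varphi[\lambda y_u,y_v]\,|\mathsf B_{uv}|^2
 \le h(\lambda,1)(1-\lambda^2)\!\!\sum_{k=j,\,j+m}\!\!\|b_kT\|_T^2 .
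\]
Cancel $h(\lambda,1)(1-\lambda^2)=1-\lambda^p$ and sum over $j$.
\end{proof}

\subsection{The maximizer}

Call a real quadratic form $W$ on $\mathbb C^d$ \emph{matched} to the seed
if it is positive definite and
\begin{equation}
 W(\beta)=\beta^\dagger H\beta-\Re\,\beta^\top\Xi\beta
\end{equation}
for some Hermitian matrix $H$. Lemma~\ref{lem:barrier} will obtain this
condition from stationarity of the seed. Adding $W(\beta)$ and $W(i\beta)$
shows that $H>0$. Set
\begin{equation}
 M=\id+H,\qquad \dd\nu=\pi^{-d}\det M\,\dd^{2d}\beta,\qquad
 \sigma_W=\int e^{-W(\beta)}|\Psi_\beta\rangle\langle\Psi_\beta|\,\dd\nu .
\end{equation}
The operator $\sigma_W$ acts on bipartite vectors. It is positive and trace
class, and it is faithful because the $\Psi_\beta$ span a dense subspace.
For any vector $X$, the entire function
$F_X(\beta)=e^{\beta^\top\Xi\beta/2}\ip X{e(\beta)}$ satisfies
\begin{equation}
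 e^{-W(\beta)}|\ip X{\Psi_\beta}|^2=|F_X(\beta)|^2e^{-\beta^\dagger M\beta},
 \qquad
 \ip X{\sigma_WX}=\int|F_X(\beta)|^2e^{-\beta^\dagger M\beta}\dd\nu .
 \label{s:fock}
\end{equation}
For a bounded positive operator $\sigma$, write
$\Lambda(\sigma)=\sup_{\|X\|_{p'}\le1}\ip X{\sigma X}$.

\begin{proposition}[The maximizer is Gaussian]\label{prop:max}
If $W$ is matched to the seed, then $\Lambda(\sigma_W)=g^2$. The supremum
is attained at $X_*$ and, up to a phase, nowhere else.
\end{proposition}

\begin{proof}
Put $\sigma=\sigma_W/\Lambda(\sigma_W)$.

\emph{Integration by parts.} With $w=e^{-|\beta|^2-W(\beta)}$ we have
$\sigma_WY=\int w\,\ip{e(\beta)}Y\,e(\beta)\,\dd\nu$. The norm of the
integrand is at most $e^{-W}\|Y\|_2$. Differentiating it, or applying $b_k$
or $b_k^\dagger$, costs only a polynomial factor in $|\beta|$. Thus
$\sigma Y$ has finite energy for every $Y$, and integration by parts leaves
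no boundary terms. If $Y$ has finite energy, then
\[
 \ip{e(\beta)}{c_kY}
 =\bigl[\partial_{\bar\beta_k}+(\Xi\bar\beta)_k\bigr]\ip{e(\beta)}Y,
 \qquad
 \bigl[-\partial_{\bar\beta_k}+(\Xi\bar\beta)_k\bigr]w=(M\beta)_k\,w .
\]
As $e(\beta)$ is holomorphic and $\beta_le(\beta)=b_le(\beta)$, it follows
that
\begin{equation}
 \sigma c_kY=\sum_lM_{kl}\,b_l\sigma Y .
 \label{s:inter}
\end{equation}

\emph{The first variation.} Since $p'<2$, the ball $\|X\|_{p'}\le1$ is a
bounded, closed, convex subset of the Hilbert space, and so is weakly
compact. Compactness of $\sigma$ makes $\ip X{\sigma X}$ weakly continuous
on it. A maximizer therefore exists. Let $X$ be any maximizer, and put
$T=\sigma X$. By (b), the Cauchy--Schwarz inequality for $\sigma$, and
$\Lambda(\sigma)=1$,
\begin{equation}
 \|\sigma Y\|_p^2=\max_{\|X'\|_{p'}\le1}|\ip{X'}{\sigma Y}|^2
 \le\ip Y{\sigma Y}\qquad\text{for every vector }Y.
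 \label{s:primal}
\end{equation}
In particular $1=\ip XT\le\|T\|_p\le1$, and (b) gives $X=T|T|^{p-2}$. The
vector $T=\sigma X$ has finite energy, and by Lemma~\ref{lem:compare} so
does $X$.

\emph{The means vanish.} Let $z_k=\ip X{b_kT}$. The vectors $T$ and $X$
share their Schmidt vectors $\phi_i\otimes\chi_i$, with coefficients $x_i$
and $x_i^{p-1}$. Since $b_k$ is a sum of local operators, both
$\ip X{b_kT}$ and $\ip T{b_kX}$ equal
$\sum_ix_i^p\ip{\phi_i\otimes\chi_i}{b_k(\phi_i\otimes\chi_i)}$. Also
$\ip T{b_k^\dagger X}=\bar z_k$. Setting $Y=X$ in Eq.~\eqref{s:inter} and
taking the inner product with $X$ now gives $z+\Xi\bar z=Mz$. Hence
$W(z)=\Re\,z^\dagger(Hz-\Xi\bar z)=0$, and $z=0$.

\emph{The second variation.} Define $Y_k=\sum_l(M^{-1})_{kl}c_lX$. Then
$\sigma Y_k=b_kT$ by Eq.~\eqref{s:inter}, and $\ip X{\sigma Y_k}=z_k=0$.
For real $t$ and $|\zeta|=1$, Eq.~\eqref{s:primal} at $Y=X+t\zeta Y_k$
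reads
\[
 \|T+t\zeta\,b_kT\|_p^p\le\bigl(1+t^2\ip{Y_k}{\sigma Y_k}\bigr)^{p/2}.
\]
Lemma~\ref{lem:hessian} turns this into
$\|b_kT\|_T^2\le\ip{Y_k}{\sigma Y_k}$. Together with
Lemma~\ref{lem:compare}, we obtain
\begin{equation}
 \sum_{k,l}M_{kl}\ip{Y_k}{\sigma Y_l}
 =\sum_k\ip{c_kX}{b_kT}
 \le\sum_k\|b_kT\|_T^2
 \le\sum_k\ip{Y_k}{\sigma Y_k}.
\end{equation}
The first expression is real and is at least $1+\delta$ times the last,
where $\delta>0$ is the least eigenvalue of $H$. Thus
$\ip{Y_k}{\sigma Y_k}=0$, and $b_kT=\sigma Y_k=0$ for every $k$. Up to a
phase, $T=\Psi/g$ and $X=X_*$. Finally $F_{X_*}\equiv g$ by
Eq.~\eqref{s:dual}, so Eq.~\eqref{s:fock} gives $\Lambda(\sigma_W)=g^2$.
\end{proof}

\section{A barrier and the entanglement of formation}
\label{s:roof}

The pure covariances below a given covariance form a compact set, which is
nonempty by Williamson's theorem. On it, $\|\psi_{\Gamma,A}\|_\alpha$ is
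positive and continuous. We keep the assumptions $\alpha<\infty$ and $d=2m$
for the next lemma.

\begin{lemma}[Choice of the seed]\label{lem:barrier}
Suppose that $U>\Gamma_0$ for some pure $\Gamma_0$, and let $\epsilon>0$.
There is a pure $\Gamma<U$ such that
$W=\epsilon\,\xi^\top(U-\Gamma)^{-1}\xi$, regarded as a function of
$\beta$, is matched to $\psi_\Gamma$.
\end{lemma}

\begin{proof}
Let $\Gamma$ maximize
$\|\psi_{\Gamma,A}\|_\alpha\det(U-\Gamma)^{\epsilon/2}$ over pure
$\Gamma\le U$. The value at $\Gamma_0$ is positive, so $\Gamma<U$ and $W$
is positive definite. Use the notation of Sec.~\ref{s:max} for this seed.
Like every real quadratic form, $W$ can be written as
$\beta^\dagger H\beta-\Re\,\beta^\top\Sigma\beta$, with $H$ Hermitian and
$\Sigma$ complex symmetric. We must show that $\Sigma=\Xi$.

For a complex symmetric matrix $Z$, consider the centered Gaussian unit
vectors
\[
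 \Psi(t)=\exp\Bigl[\frac t2\sum_{k,l}
 \bigl(Z_{kl}b_k^\dagger b_l^\dagger-\bar Z_{kl}b_kb_l\bigr)\Bigr]\Psi,
 \qquad
 \Psi'(0)=\frac12\sum_{k,l}Z_{kl}b_k^\dagger b_l^\dagger\Psi,
\]
with covariances $\Gamma(t)$. By (b),
$|\ip{X_*}{\Psi(t)}|\le\|\Psi(t)\|_p$, with equality at $t=0$. The
function
\[
 \log|\ip{X_*}{\Psi(t)}|^2+\tfrac\epsilon2\log\det[U-\Gamma(t)]
\]
is therefore smooth near $t=0$ and has a local maximum there.
Equation~\eqref{s:dual} gives
$\ip{X_*}{b_k^\dagger b_l^\dagger\Psi}=-g\,\Xi_{kl}$, so the first term has
derivative $-\Re\Tr(\Xi Z)$. The second has derivative
$-\frac\epsilon2\Tr[(U-\Gamma)^{-1}\Gamma'(0)]$. This is minus the
derivative of the expectation in $\Psi(t)$ of
\[
 \epsilon R^\top(U-\Gamma)^{-1}R
 =\sum_{k,l}\Bigl[H_{kl}b_k^\dagger b_l
 -\tfrac12\bigl(\Sigma_{kl}b_kb_l+\bar\Sigma_{kl}b_k^\dagger b_l^\dagger\bigr)\Bigr]
 +\tfrac12\Tr H,
\]
and so equals $\Re\Tr(\Sigma Z)$. Hence $\Re\Tr[(\Sigma-\Xi)Z]=0$ for all
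symmetric $Z$, which forces $\Sigma=\Xi$.
\end{proof}

\begin{proof}[Proof of Eq.~\eqref{eq:main}]
Jensen's inequality and the Gaussian preparations give
$E^{\rm c}_{F,\alpha}(\rho_V)\le E^{\rm av}_{F,\alpha}(\rho_V)\le G_\alpha(V)$.
It suffices to prove
\begin{equation}
 \Upsilon_\alpha(\rho_V)\le e^{-t_\alpha G_\alpha(V)}.
 \label{s:goal}
\end{equation}
Appending vacuum modes to one party cannot lower $\Upsilon_\alpha$, and it
preserves $G_\alpha$ by the additivity proved in Sec.~\ref{s:super}. We may
thus assume that the parties have equally many modes.

Let $\alpha<\infty$ and $0<\epsilon<1$. Apply Lemma~\ref{lem:barrier} to
$U=V+\epsilon\id$, obtaining a seed $\Gamma_\epsilon$ and a matched form
$W$. Write $\sigma_W=\sum_n\sigma_n|\eta_n\rangle\langle\eta_n|$ in an
orthonormal eigenbasis, with all $\sigma_n>0$, and define
\[
 Q(\psi)=\sum_n\frac{|\ip{\eta_n}\psi|^2}{\sigma_n}
        =\sup_{X\ne0}\frac{|\ip X\psi|^2}{\ip X{\sigma_WX}}\in[0,\infty].
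\]
Then
\begin{equation}
 \|\psi_A\|_\alpha\le g^2Q(\psi)\quad\text{for every pure state }\psi,
 \qquad Q(\Psi_\beta)\le e^{W(\beta)}.
 \label{s:weighted}
\end{equation}
The first bound follows from (b) and Proposition~\ref{prop:max}. The second
follows from Eq.~\eqref{s:fock} and (e), applied to $F_X$ in the variable
$M^{1/2}\beta$.

By Tonelli's theorem, every ensemble $\mu$ of $\rho_U$ has the same mean
$\int Q\,\dd\mu=\sum_n\ip{\eta_n}{\rho_U\eta_n}/\sigma_n$. One such
ensemble consists of the $\Psi_\beta$, with density proportional to
$\exp[-\xi^\top(U-\Gamma_\epsilon)^{-1}\xi]=e^{-W/\epsilon}$. Hence
\[
 \int\|\psi_A\|_\alpha\,\dd\mu\le g^2\int Q\,\dd\mu
 \le g^2\,\frac{\int e^{-(1-\epsilon)W/\epsilon}\,\dd^{2d}\beta}
               {\int e^{-W/\epsilon}\,\dd^{2d}\beta}
 =\frac{g^2}{(1-\epsilon)^d}.
\]
Random shifts of covariance $\epsilon\id/2$ turn any ensemble of $\rho_V$
into one of $\rho_U$, and they preserve Schmidt coefficients. Therefore
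\[
 \Upsilon_\alpha(\rho_V)\le\Upsilon_\alpha(\rho_U)
 \le(1-\epsilon)^{-d}\,\|\psi_{\Gamma_\epsilon,A}\|_\alpha .
\]
By compactness, $\Gamma_\epsilon$ converges along some sequence
$\epsilon\to0$ to a pure $\Gamma\le V$. Since
$\|\psi_{\Gamma,A}\|_\alpha\le e^{-t_\alpha G_\alpha(V)}$, this proves
Eq.~\eqref{s:goal} at finite order. No strictness in $V+i\Omega\ge0$ was
used.

For the infinite order, $\|\cdot\|_\infty\le\|\cdot\|_\alpha$ and
$S_\infty\le S_\alpha$ give
$\Upsilon_\infty(\rho_V)\le\Upsilon_\alpha(\rho_V)\le e^{-t_\alpha G_\infty(V)}$
for all finite $\alpha>1$. Let $\alpha\to\infty$.
\end{proof}

\section{Strong superadditivity and additivity}
\label{s:super}

Here the mode numbers are arbitrary and $1<\alpha\le\infty$. By (a),
$S_\alpha(\psi_{\Gamma,A})=\sum_jf_\alpha(r_j)$, where summing the
geometric Schmidt spectrum of a pair gives
\[
 f_\alpha(r)=\frac{\log(\cosh^{2\alpha}r-|\sinh r|^{2\alpha})}{\alpha-1},
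 \qquad f_\infty(r)=2\log\cosh r .
\]
These even functions vanish at zero and are convex on $\mathbb R$. For
$f_\infty$ this is clear. For finite $\alpha$ and $\tanh r=e^{-x}$, $x>0$,
we have
$f_\alpha'(r)=\frac{2\alpha}{\alpha-1}\sinh[(\alpha-1)x]/\sinh(\alpha x)$.
The ratio decreases in $x$, because $y\coth y$ increases for $y>0$. Thus
$f_\alpha'$ increases with $r$, starting from $f_\alpha'(0)=0$.

Let $\Pi$ reverse the quadratures of $B$. For any real factorization
$\Gamma=CC^\top$ with $C$ square,
\begin{equation}
 S_\alpha(\psi_{\Gamma,A})
 =\frac14\sum_{k=1}^{2d}f_\alpha\Bigl(\tfrac12\log s_k(C^{-1}\Pi C)\Bigr).
 \label{s:spectral}
\end{equation}
This is the spectral formula of Refs.~\cite{GA,GAR}. To verify it, note that
two choices of $C$ differ by an orthogonal factor on the right, which does
not affect the singular values. For $C=Le^{\Theta/2}$ from (a), the matrix
$\Pi$ commutes with $L$ and anticommutes with $\Theta$. Hence
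$C^{-1}\Pi C=\Pi e^\Theta$, whose singular values are the eigenvalues of
$e^\Theta$.

Now let $\Gamma\le V$ attain $G_\alpha(V)$, and apply (a) across the
\emph{other} cut, $A_1B_1:A_2B_2$. This gives $\Gamma=Le^\Theta L^\top$
with new matrices $L=L_1\oplus L_2$ and $\Theta$. Let $\Pi_2$ reverse the
quadratures of $A_2B_2$. It commutes with $L$ and $\Pi$ and anticommutes
with $\Theta$. The pure covariances $\Gamma_i=L_iL_i^\top$ satisfy
\begin{equation}
 \Gamma_1\oplus\Gamma_2=LL^\top\le L(\cosh\Theta)L^\top
 =\tfrac12(\Gamma+\Pi_2\Gamma\Pi_2)
 \le\tfrac12(V+\Pi_2V\Pi_2)=V_1\oplus V_2 .
 \label{s:feasible}
\end{equation}
The matrices entering Eq.~\eqref{s:spectral} are $N_0=L^{-1}\Pi L$ for
$\Gamma_1\oplus\Gamma_2$ and $N=e^{-\Theta/2}N_0e^{\Theta/2}$ for $\Gamma$.
Since $\Pi_2N\Pi_2=e^{\Theta/2}N_0e^{-\Theta/2}$,
\[
 N^\top(\Pi_2N\Pi_2)=e^{\Theta/2}\,N_0^\top N_0\,e^{-\Theta/2}.
\]
The right side has eigenvalues $s_k(N_0)^2$, and both factors on the left
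have singular values $s_k(N)$. By (d),
$\prod_{k\le n}s_k(N_0)\le\prod_{k\le n}s_k(N)$ for all $n$, with equality
at $n=2d$ because $\det N_0=\det N$. So $\log s(N_0)$ is majorized by
$\log s(N)$. Convexity of $f_\alpha$ and Eqs.~\eqref{s:spectral}
and~\eqref{s:feasible} give
\[
 G_\alpha(V)=S_\alpha(\psi_{\Gamma,A})
 \ge S_\alpha(\psi_{\Gamma_1,A_1})+S_\alpha(\psi_{\Gamma_2,A_2})
 \ge G_\alpha(V_1)+G_\alpha(V_2).
\]
This is Eq.~\eqref{eq:super}, and iteration covers any finite number of
groups. If $V=V_1\oplus V_2$, the product of two optimal seeds is feasible
for $V$, so equality holds. This completes the proof of
Theorem~\ref{thm:main}.\hfill$\square$

\section{Gaussian channels}
\label{s:channels}

To prove Corollary~\ref{cor:channels}, first let $1<\alpha<\infty$. Up to
an output displacement, $\mathcal N$ has a Stinespring isometry
$Jf=\mathcal U(f\otimes|0\rangle)$. Here $|0\rangle$ is the vacuum of
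finitely many ancillary modes and $\mathcal U$ implements a symplectic
matrix \cite{CEGH}. Call the output $A$ and the environment $B$, and
equalize their mode numbers with further vacuum ancillas. With
$P=JJ^\dagger$, convexity of the norm and (b) give
\[
 \sup_\rho\|\mathcal N(\rho)\|_\alpha=\sup_{\|f\|=1}\|Jf\|_p^2=\Lambda(P).
\]
For $s>0$ define
$\sigma_s=\mathcal U(e^{-\hat n_{\rm in}/s}\otimes e^{-s\hat n_{\rm anc}})\mathcal U^\dagger$,
using the total photon numbers of the input and the ancillas. Then
$\sigma_s\le P+e^{-s}\id$, and $\sigma_s\to P$ strongly as $s\to\infty$, so
$\Lambda(P)\le\liminf_s\Lambda(\sigma_s)$.

The operator $\sigma_s$ is a multiple of a Gaussian state whose symplectic
eigenvalues all exceed one. Its covariance $U$ therefore lies strictly
above a pure one. Lemma~\ref{lem:barrier} with $\epsilon=1$ gives a matched
$W$ for which $\sigma_W$ is proportional to $\rho_U$, and hence to
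$\sigma_s$. By Proposition~\ref{prop:max}, a Gaussian vector $X_s$ attains
$\Lambda(\sigma_s)$. The input $f_s=J^\dagger X_s/\|J^\dagger X_s\|$ is
Gaussian as well. Since $\|X_s\|_2\le1$ and
$\|J^\dagger X_s\|=\ip{X_s}{Jf_s}\le\|Jf_s\|_p$,
\[
 \Lambda(\sigma_s)-e^{-s}\le\|J^\dagger X_s\|^2\le\|Jf_s\|_p^2\le\Lambda(P).
\]
Thus $\Lambda(\sigma_s)\to\Lambda(P)$, and the Gaussian inputs $f_s$
approach the optimum.

Mark the objects belonging to a second channel with primes. A direct sum of
matched forms is matched to the product seed, so
Proposition~\ref{prop:max} gives
$\Lambda(\sigma_s\otimes\sigma_s')=\Lambda(\sigma_s)\Lambda(\sigma_s')$.
Strong convergence then yields
$\Lambda(P\otimes P')\le\Lambda(P)\Lambda(P')$, and product inputs show
that equality holds. Taking logarithms proves the corollary at finite
order. The case $\alpha=\infty$ follows from the bounds
$t_\alpha S_\alpha\le S_\infty\le S_\alpha$, valid for every state, on
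letting $\alpha\to\infty$.\hfill$\square$

\end{document}
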